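\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\mathp}{\mathsf{P}}

\title{\textsc{A short consistency proof for multiple break detection in correlations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifts in the correlation between two time series can be counted and dated by binary segmentation. The main theorem of Galeano and Wied (2014) states that their procedure does both consistently. A short proof of this theorem is given. It rests on a deterministic inequality that bounds the error of the empirical correlation on every subsample, however short, by a partial sum. One maximal inequality then replaces the strong law, the trimming argument and the functional limit theory. The proof also gives a rate, permits ties between change points and accounts for the estimated ends of the segments. Two of the original assumptions are shown to be too strong as printed, and the theorem is proved under weaker ones that can be verified.
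\end{abstract}

\section{Introduction and Summary}

Correlations between asset returns move over time, and one often wants to know how many shifts have occurred and when. \citet{wkd} developed a CUSUM test for constant correlation. \citet{gw}, henceforth GW, combined it with the binary segmentation of \citet{vostrikova}. Their Theorem 2 says that the number and the positions of the change points are estimated consistently. Their proof applies a strong law on a trimmed interval, removes the trimming by an approximation theorem for weak convergence, and then adapts Proposition 11 of \citet{bai}. False rejections are excluded by the functional limit theory of the test under the null hypothesis. This last step needs an additional argument, because a segment with estimated ends may contain observations from the neighbouring regimes. Consistency alone only bounds their number by $o_p(T)$, where $T$ is the sample size. \citet{gw17} later treated correlation matrices and derived a convergence rate. For changes in the mean located by the weighted CUSUM statistic, finer results are due to \citet{venkatraman}, \citet{bai}, \citet{fryzlewicz}, \citet{rice} and \citet{cai}, among others.

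This paper gives a proof that needs neither trimming nor weak convergence nor a sharp localization rate. The empirical correlation is bounded, and it is a Lipschitz function of the sample moments near their expectations. Hence its error is at most a constant times the error of the sample moments, on all subsamples at once. The CUSUM process is therefore a piecewise linear function up to an error $O_p(\sqrt T)$. Such a function falls off linearly from its peaks, so the next change point is found up to an error $O_p(\sqrt T)$. An error of this size in the ends of a segment moves the next CUSUM process by only $O_p(\sqrt T)$, and the argument repeats. The kernel estimator in the test statistic is a Euclidean norm and is handled by the triangle inequality.

Several ingredients are known. The induction over segments with ends near true change points is the usual scheme for binary segmentation, as in \citet{venkatraman} and \citet{fryzlewicz}. Turning a uniform error bound into a bound for the maximizer is a standard step, see e.g.\ \citet{song}. GW already use the boundedness of the correlation, in order to remove their trimming. The Bartlett estimator is well known to be a sum of squares, compare \citet{newey}. Our contribution is to observe that inequalities \eqref{norm} and \eqref{key} below let the whole proof run on the single scale $\sqrt T$.

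Section 2 recalls the algorithm. Section 3 states the results and compares the assumptions with those of GW, and Section 4 concludes. The proofs are collected in the Appendix.

\section{The algorithm for the detection of change points}

We observe $(X_t,Y_t)$, $t=1,\ldots,T$. For integers $0\le a<b\le T$, the segment $(a,b]$ consists of the observations $a+1,\ldots,b$. Let $\hat\rho_{a,b}$ be their empirical correlation, set to zero if an empirical variance vanishes. The CUSUM process and the test statistic are
\begin{equation*}
C_{a,b}(k)=(k-a)(\hat\rho_{a,k}-\hat\rho_{a,b}),\qquad
Q_{a,b}=\frac{\hat D_{a,b}}{\sqrt{b-a}}\,\max_{a+2\le k\le b}|C_{a,b}(k)|,
\end{equation*}
and $\hat k_{a,b}$ is the smallest $k$ attaining the maximum. The normalizing scalar $\hat D_{a,b}$ is that of GW and is defined in Appendix A.1. When $p$ change points have been found, a segment is called \emph{significant} if $Q_{a,b}$ exceeds a critical value $c_{T,p}>0$. The algorithm has four steps.

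\begin{enumerate}
\item Start with $p=0$, $b_0=0$ and $b_1=T$.
\item Given the list $0=b_0<\ldots<b_{p+1}=T$, test the segments $(b_s,b_{s+1}]$. If any are significant, choose one of these by an arbitrary rule, insert its $\hat k$ into the list and repeat this step.
\item If $p>1$, replace each $b_s$, $1\le s\le p$, by the $\hat k$ of the segment $(b_{s-1},b_{s+1}]$, either in turn or simultaneously. If one of these segments is not significant, remove the corresponding point and run this step again.
\item Report $\hat\ell=p$, the fractions $\hat z_s=b_s/T$ and the correlations $\hat\rho_{b_s,b_{s+1}}$.
\end{enumerate}

The rounding conventions of GW may move the end of a segment by a bounded number of observations. This makes no difference, as the proof tolerates shifts of order $\sqrt T$.

\section{Asymptotic results}

The model is that of Assumption 1 in GW. We include the case without change points.

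\begin{assumption}\label{model}
The means $\mu_x,\mu_y$ and the variances $\sigma_x^2,\sigma_y^2>0$ are constant. The correlation of $X_t$ and $Y_t$ is $\rho(t/T)$, where $\rho$ is a right-continuous step function on $[0,1]$ with jumps exactly at $0<z_1<\ldots<z_\ell<1$, $\ell\ge0$. None of these quantities depends on $T$.
\end{assumption}

Put $z_0=0$ and $z_{\ell+1}=1$. For $0\le l_1<l_2\le1$, let
\begin{equation*}
H_{l_1,l_2}(z)=\int_{l_1}^z\rho(x)\,dx-\frac{z-l_1}{l_2-l_1}\int_{l_1}^{l_2}\rho(x)\,dx,\qquad z\in[l_1,l_2],
\end{equation*}
and let $H_{l_1,l_2}=0$ on the rest of $[0,1]$. Up to the factor $\sigma_x\sigma_y$, this is the function $A^*$ of GW. Throughout, $i$ and $j$ are indices with $0\le i<j\le\ell+1$.

\begin{assumption}\label{peak}
For $j\ge i+2$, the function $|H_{z_i,z_j}|$ has only finitely many maximizers.
\end{assumption}

GW require a unique maximizer. The levels $0.5,0.7,0.5$ with breaks at $1/4$ and $3/4$, their example of a violation, give two maximizers and are admitted here. The levels $0.5,0.6,0.7$ with the same breaks give a flat peak and are excluded in both papers; see also \citet[Remark 2]{cai}.

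The next condition combines Assumptions 7 and 8 of GW. Let $U_t=(X_t^2,Y_t^2,X_t,Y_t,X_tY_t)'$. A sequence has size $-\lambda$ if it is $O(m^{-\lambda-\epsilon})$ for some $\epsilon>0$.

\begin{assumption}\label{dep}
For some $r>2$, the norms $\|U_t\|_r$ are bounded. Moreover, $(X_t,Y_t)$ is $L_2$-near-epoch dependent (NED) on an $\alpha$-mixing sequence $(V_t)$ of size $-r/(r-2)$, that is,
\[
\|(X_t,Y_t)-\E((X_t,Y_t)\mid V_{t-m},\ldots,V_{t+m})\|_2\le v_m,
\]
with $v_m$ of size $-(r-1)/(r-2)$. All bounds are uniform in $t$ and $T$.
\end{assumption}

The last condition concerns the critical values and the normalization on finitely many nonrandom segments. Let $\hat D^{ij}$ be the scalar $\hat D$ computed on a nonrandom segment $I^{ij}$ with ends $Tz_i+O(1)$ and $Tz_j+O(1)$.

\begin{assumption}\label{crit}
For each $p$, $c_{T,p}\to\infty$ and $c_{T,p}=o(\sqrt T)$. If $j=i+1$, then $\hat D^{ij}=O_p(1)$. If $j\ge i+2$, then $\sqrt T\,\hat D^{ij}/c_{T,p}\to_p\infty$ for each $p$.
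\end{assumption}

\begin{theorem}\label{main}
Under Assumptions \ref{model}--\ref{crit}, $\mathp(\hat\ell=\ell)\to1$ and $\hat z_s-z_s=O_p(T^{-1/2})$ for $s=1,\ldots,\ell$.
\end{theorem}

This contains Theorem 2 of GW. Conditions (i)--(iii) below follow from their Assumption 2, their Assumptions 3 and 6, and their Assumption 9, respectively. Call an interval without change points \emph{regular} if $n^{-1}\mathsf{Var}(\sum_tU_t)$, with the sum taken over its $n$ observations, converges to a positive definite matrix.

\begin{cor}[Theorem 2 of GW]\label{gwthm}
Let Assumptions \ref{model} and \ref{dep} hold, and suppose that
\begin{enumerate}
\item[(i)] for all $l_1<l_2$, the function $|H_{l_1,l_2}|$ is constant or has a unique maximizer;
\item[(ii)] every fixed interval is regular or has a $\hat D$ that converges in probability to a constant in $(0,\infty)$;
\item[(iii)] $c_{T,p}\to\infty$ and $c_{T,p}=o(\sqrt T)$ for each $p$.
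\end{enumerate}
Then $\mathp(\hat\ell=\ell)\to1$ and $\hat z_s\to_p z_s$ for $s=1,\ldots,\ell$.
\end{cor}

There are two reasons for working with the weaker Assumptions \ref{peak} and \ref{crit}. First, condition (i), imposed on all intervals, forces $\ell\le1$. Indeed, suppose that $\ell\ge2$, fix a small $\epsilon>0$ and let $H$ belong to the interval $[z_1-x,\,z_2+\epsilon-x]$, $0\le x\le\epsilon$. The maximum of $|H|$ is positive and is attained at $z_1$ or $z_2$. The difference $|H(z_1)|-|H(z_2)|$ is continuous in $x$, negative at $x=0$ and positive at $x=\epsilon$. So there is a tie for some $x$.

Second, the kernel estimator of GW does not satisfy their Assumption 3 on a segment with a break, as part (b) of the next theorem shows. The cause is the familiar inflation of long-run variance estimators by a shift in the mean \citep{vogelsang}.

\begin{theorem}\label{scalar}
Let Assumptions \ref{model} and \ref{dep} hold.
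\begin{enumerate}
\item[(a)] If $j=i+1$ and $[z_i,z_j]$ is regular, then $\hat D^{ij}$ converges in probability to a constant in $(0,\infty)$.
\item[(b)] If $j\ge i+2$, then $\sqrt{\log T}\,\hat D^{ij}$ and its reciprocal are both $O_p(1)$.
\end{enumerate}
\end{theorem}

Neither defect is exploited in the proof of Theorem \ref{main} or Corollary \ref{gwthm}, and Theorem \ref{main} is free of both. If all regimes are regular, Theorem \ref{scalar} shows that Assumption \ref{crit} holds whenever $c_{T,p}\to\infty$ and $c_{T,p}=o(\sqrt{T/\log T})$. This covers, for instance, independent Gaussian pairs with $|\rho|<1$ and any number of breaks satisfying Assumption \ref{peak}. The form of $\hat D$ enters the proof of Theorem \ref{main} only through the stability property in Lemma \ref{stable}. For any normalization with this property and with positive finite limits, as GW intended, the theorem thus allows their whole range $c_{T,p}=o(\sqrt T)$.

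\section{Conclusions}

We have derived the consistency of the procedure of GW from a bound of order $\sqrt T$ on the partial sums of the sample moments, together with elementary inequalities. The rate $T^{-1/2}$ is not claimed to be optimal. It is what is needed to keep the test statistic bounded between two neighbouring estimated breaks, so that the critical values may diverge arbitrarily slowly. Flat peaks are not covered. In that case step 2 may place a point inside a regime, and one would have to show that step 3 removes it.

\appendix
\section{Appendix}

\subsection{The normalizing scalar $\hat D$}

For a segment $(a,b]$, let $n=b-a$, let $\gamma=\lfloor\log n\rfloor$ and let $\bar U$ be the average of the $U_t$ over the segment. If both empirical variances are positive, then $\hat\rho_{a,b}=f(\bar U)$, where
\[
f(u)=\frac{u_5-u_3u_4}{\sqrt{(u_1-u_3^2)(u_2-u_4^2)}}.
\]
Put $w_t=\nabla f(\bar U)'(U_t-\bar U)$ for $a<t\le b$ and $w_t=0$ for all other integers $t$. The scalar is defined by
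\[
\hat D_{a,b}^{-2}=\frac1n\sum_{t,u}\Big(1-\frac{|t-u|}{\gamma}\Big)_+w_tw_u .
\]
Expanding $\nabla f$ by the chain rule gives the formula in Appendix A.1 of GW. Quantities that are undefined on an event of vanishing probability may be set arbitrarily there.

Exactly $(\gamma-|t-u|)_+$ blocks of $\gamma$ consecutive integers contain both $t$ and $u$. Therefore
\begin{equation}\label{rep}
\frac1{\hat D_{a,b}}=\frac{N_\gamma(w)}{\sqrt{n\gamma}},\qquad
N_\gamma(w):=\Big(\sum_{s\in\mathbb Z}(w_{s+1}+\ldots+w_{s+\gamma})^2\Big)^{1/2}.
\end{equation}
Write $\|w\|=(\sum_tw_t^2)^{1/2}$. Then $N_\gamma(w)$ is the norm of a sum of $\gamma$ shifted copies of $w$. For any other sequence $w^\circ$ and bandwidth $\gamma^\circ$, the triangle inequality gives
\begin{equation}\label{norm}
|N_\gamma(w)-N_{\gamma^\circ}(w^\circ)|\le\gamma\,\|w-w^\circ\|+|\gamma-\gamma^\circ|\,\|w^\circ\|.
\end{equation}

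\subsection{Proofs of the theorems}

The proof of Theorem \ref{main} uses one outside result, the maximal inequality of \citet{mcleish}, in the form given by Corollary 16.10 and Theorem 17.5 of \citet{davidson}.

\begin{quote}
(M) Let $\zeta_1,\ldots,\zeta_n$ be centred, bounded in $L_r$ with $r>2$, and uniformly $L_2$-NED of size $-1/2$ on an $\alpha$-mixing sequence of size $-r/(r-2)$. Then $\E\max_{k\le n}(\zeta_1+\ldots+\zeta_k)^2\le Kn$, where $K$ depends only on $r$ and on the moment, NED and mixing bounds.
\end{quote}

It applies to the components of $U_t-\E U_t$ by a standard interpolation. Let $\tilde X_t,\tilde Y_t$ be the conditional expectations in Assumption \ref{dep}. Like $X_t$ and $Y_t$, they are bounded in $L_{2r}$. So $X_tY_t-\tilde X_t\tilde Y_t$ is $O(v_m)$ in $L_1$ and $O(1)$ in $L_r$. By H\"older's inequality it is $O(v_m^{(r-2)/(2r-2)})$ in $L_2$, which has size $-1/2$. The squares are treated in the same way. Hence
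\begin{equation}\label{max}
\max_{k\le T}|S_k|=O_p(\sqrt T),\qquad S_k:=\sum_{t=1}^k(U_t-\E U_t).
\end{equation}

\begin{lemma}\label{lin}
Under Assumptions \ref{model} and \ref{dep},
\[
\max_{0\le a<b\le T}\Big|\frac{b-a}{T}\,\hat\rho_{a,b}-\int_{a/T}^{b/T}\rho(x)\,dx\Big|=O_p(T^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\theta(x)=(\sigma_x^2+\mu_x^2,\ \sigma_y^2+\mu_y^2,\ \mu_x,\ \mu_y,\ \mu_x\mu_y+x\,\sigma_x\sigma_y)'$, so that $f(\theta(x))=x$. As $\theta$ is affine, $\E\bar U=\theta(\bar\rho)$, where $\bar\rho$ is the average of $\rho(t/T)$ over $(a,b]$. Let $\Theta$ be the closed $\delta$-neighbourhood of the line segment $\theta([-1,1])$. For small $\delta>0$, the function $f$ is smooth on this compact convex set and has a Lipschitz constant $L\ge2/\delta$ there. Then, for every sample and every segment,
\begin{equation}\label{key}
|\hat\rho_{a,b}-\bar\rho|\le L\,|\bar U-\E\bar U|=L\,\frac{|S_b-S_a|}{b-a}.
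\end{equation}
Indeed, if $|\bar U-\E\bar U|\le\delta$, this is the Lipschitz bound. Otherwise the right-hand side exceeds $2$, and the left-hand side does not. Multiply by $(b-a)/T$ and use \eqref{max}. It remains to note that $(b-a)\bar\rho/T$ differs from the integral by at most $2\ell/T$.
\end{proof}

Say that a random segment $(a,b]$ has \emph{type} $(i,j)$ if $a=Tz_i+O_p(\sqrt T)$ and $b=Tz_j+O_p(\sqrt T)$. Its ends may depend on the data in any way. We abbreviate ``with probability tending to one'' by w.h.p.

\begin{lemma}\label{stable}
Under Assumptions \ref{model} and \ref{dep}, a segment of type $(i,j)$ satisfies
\[
1/\hat D_{a,b}=(1+o_p(1))/\hat D^{ij}+o_p(1).
\]
\end{lemma}

\begin{proof}
Mark the quantities belonging to $I^{ij}$ by $\circ$, and let $J$ be the symmetric difference of the two segments. With probability as close to one as we wish, $J$ lies in a nonrandom set of $O(\sqrt T)$ indices. So Markov's inequality gives
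\[
\sum_{t\in J}(1+|U_t|)^2=O_p(\sqrt T),\qquad\sum_{t=1}^T(1+|U_t|)^2=O_p(T).
\]
In particular $\bar U-\bar U^\circ=O_p(T^{-1/2})$. By \eqref{max}, both averages lie w.h.p.\ in $\Theta$, where $\nabla f$ is bounded and Lipschitz. Thus $|w_t-w_t^\circ|/(1+|U_t|)$ is uniformly $O_p(T^{-1/2})$ outside $J$ and uniformly $O_p(1)$ on $J$. It follows that $\|w-w^\circ\|=O_p(T^{1/4})$, while $\|w^\circ\|=O_p(\sqrt T)$. Since $n/n^\circ\to_p1$, we have $|\gamma-\gamma^\circ|\le1$ w.h.p., and the right-hand side of \eqref{norm} is $O_p(\sqrt T)$. Divide by $\sqrt{n\gamma}=(1+o_p(1))\sqrt{n^\circ\gamma^\circ}$, which has order $\sqrt{T\log T}$, and use \eqref{rep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider first one segment $(a,b]$ of type $(i,j)$ and write $H=H_{z_i,z_j}$. Apply Lemma \ref{lin} to both terms of
\[
\frac{C_{a,b}(k)}{T}=\frac{k-a}{T}\,\hat\rho_{a,k}-\frac{k-a}{b-a}\cdot\frac{b-a}{T}\,\hat\rho_{a,b}.
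\]
The result is $H_{a/T,b/T}(k/T)+O_p(T^{-1/2})$, uniformly in $k$. As $\rho$ is bounded, $H_{l_1,l_2}(z)$ is Lipschitz in $(l_1,l_2,z)$ while $l_2-l_1$ stays away from zero. Hence
\[
R:=\max_{a+2\le k\le b}\big|C_{a,b}(k)/T-H(k/T)\big|=O_p(T^{-1/2}).
\]

\emph{Case $j=i+1$.} Here $H=0$, and $\hat D_{a,b}=O_p(1)$ by Lemma \ref{stable} and Assumption \ref{crit}. So $Q_{a,b}=O_p(1)$, and w.h.p.\ the segment is not significant.

\emph{Case $j\ge i+2$.} Now $H$ has a kink at $z_{i+1}$, so $h:=\max|H|>0$. On each $[z_\nu,z_{\nu+1}]$, the function $|H|$ is convex. A maximizer in the interior would make it constant there, contrary to Assumption \ref{peak}. So the nonnegative, continuous, piecewise linear function $h-|H|$ can vanish only at $z_{i+1},\ldots,z_{j-1}$. Looking at each linear piece, we find $\kappa>0$ with
\[
h-|H(z)|\ge\kappa\min_{i<\nu<j}|z-z_\nu|,\qquad z\in[0,1].
\]
Compare $\hat k=\hat k_{a,b}$ with $\lfloor Tz^*\rfloor$, where $z^*$ maximizes $|H|$. W.h.p.\ this integer lies between $a+2$ and $b$. Then, as $H$ has Lipschitz constant $2$,
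\[
|H(\hat k/T)|+R\ \ge\ |C_{a,b}(\hat k)|/T\ \ge\ h-R-2/T.
\]
The last two displays give
\begin{equation}\label{loc}
\min_{i<\nu<j}|\hat k-Tz_\nu|\le(2TR+2)/\kappa=O_p(\sqrt T).
\end{equation}
Moreover, $Q_{a,b}\ge\sqrt T\,\hat D_{a,b}(h-o_p(1))$, and $c_{T,p}/(\sqrt T\hat D_{a,b})\to_p0$ by Lemma \ref{stable} and Assumption \ref{crit}. So w.h.p.\ the segment is significant.

These conclusions remain true if the type is random. For each of its finitely many values $(i,j)$, apply them to the segment that equals $(a,b]$ when this value occurs and $I^{ij}$ otherwise.

\emph{Induction.} We claim, for $p=0,\ldots,\ell$, that w.h.p.\ step 2 reaches a list with $p$ inner points, and that $b_s=Tz_{i_s}+O_p(\sqrt T)$ for random indices $0=i_0<\ldots<i_{p+1}=\ell+1$. This is clear for $p=0$. Given the claim for $p$, the two cases show that w.h.p.\ the significant segments are exactly those with $i_{s+1}\ge i_s+2$. If $p<\ell$, there is such a segment. Whichever one is split, \eqref{loc} assigns to the new point an index strictly between $i_s$ and $i_{s+1}$, which proves the claim for $p+1$. If $p=\ell$, then $i_s=s$ for all $s$, and w.h.p.\ step 2 stops.

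In step 3, the segment used for $b_s$ has type $(s-1,s+1)$. It is significant w.h.p., and by \eqref{loc} the new $b_s$ is again $Tz_s+O_p(\sqrt T)$. So w.h.p.\ no point is removed, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gwthm}]
For $j\ge i+2$, the function $|H_{z_i,z_j}|$ vanishes at $z_i$ but not identically, so (i) implies Assumption \ref{peak}. By (ii), together with Theorem \ref{scalar}(a) for the regular intervals, every $\hat D^{ij}$ has a limit in $(0,\infty)$. With (iii), this gives Assumption \ref{crit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scalar}]
All quantities refer to the segment $I^{ij}$. Theorem \ref{main} is not used.

(a) We use Theorem 2.1 of \citet{dejong} for the Bartlett kernel: if an array $(\zeta_t)$ satisfies the hypotheses of (M) uniformly, $\gamma\to\infty$ and $\gamma/n\to0$, then
\[
N_\gamma(\zeta)^2/(n\gamma)-n^{-1}\mathsf{Var}(\zeta_1+\ldots+\zeta_n)\to_p0 .
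\]
Let $\theta_i=\theta(\rho(z_i))$, and let $\zeta_t=\nabla f(\theta_i)'(U_t-\E U_t)$ on the segment and $\zeta_t=0$ elsewhere. The last coordinate of $\nabla f(\theta_i)$ is $1/(\sigma_x\sigma_y)\ne0$. By regularity, $N_\gamma(\zeta)/\sqrt{n\gamma}$ therefore has a limit in $(0,\infty)$. For all but $O(1)$ indices of the segment, $\E U_t=\theta_i$, and $\bar U-\theta_i=O_p(T^{-1/2})$ by \eqref{max}. Thus $\|w-\zeta\|=O_p(1)$. By \eqref{rep} and \eqref{norm}, $1/\hat D^{ij}$ has the same limit.

(b) From $N_\gamma(w)\le\gamma\|w\|$ and $\|w\|=O_p(\sqrt T)$, we get $1/\hat D^{ij}=O_p(\sqrt\gamma)$. For the reverse bound, let $H=H_{z_i,z_j}$, choose $z$ with $H(z)\ne0$, and put $k=\lfloor Tz\rfloor$ and $P_l=\sum_{t\le l}w_t$. Only the last coordinate of $\E U_t$ varies with $t$, and the last coordinate of $\nabla f(\bar U)$ tends to $1/(\sigma_x\sigma_y)$. So \eqref{max} gives $P_l/T\to_pH(z)$, uniformly for $k\le l<k+\gamma$. Consequently
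\[
\sum_{s<k}(w_{s+1}+\ldots+w_{s+\gamma})=P_k+\ldots+P_{k+\gamma-1}=\gamma T\,(H(z)+o_p(1)).
\]
The sum over $s$ has at most $2T$ nonzero terms, so its modulus is at most $\sqrt{2T}\,N_\gamma(w)$ by the Cauchy--Schwarz inequality. With \eqref{rep}, this yields $1/\hat D^{ij}\ge\sqrt{\gamma/2}\,(|H(z)|+o_p(1))$. Finally, $\gamma/\log T\to1$.
\end{proof}

\end{document}
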